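# Shallow policies from linear value-approximations for factored Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear value function with small Bellman error certifies that its greedy policy is nearly optimal. That policy, however, may inspect every state variable at every step. *How much of the state must a controller read to earn the certificate?* We show that, for a fixed number of actions, the answer does not grow with the number of variables. When the cost network has bounded width, a decision tree of constant depth with randomized leaves matches the Bellman error of the greedy policy to within a factor $1+\varepsilon$. For arbitrary networks of local functions, constant depth achieves a constant factor. In particular, a value function that is exactly a sum of local functions always comes with a shallow optimal policy. With bounded width, a default action and any number of other actions, logarithmic depth multiplies the loss bound by $2+\varepsilon$, and the constant 2 is optimal. No result assumes that rewards or weights are bounded. Finally, we give polynomial-time approximation schemes for minimizing Bellman error over a given basis.

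## 1 Introduction

Factored Markov decision processes (MDPs) describe exponentially many states by small tables. A standard way to solve them is to fit a linear combination of local basis functions (Koller & Parr 2000; Guestrin, Koller, & Parr 2001). Most of the theory concerns the fitted function. What is eventually deployed is a policy, and the greedy policy compares sums that range over the whole state.

Little is known about when a simpler policy will do. Tree-structured dynamic programming produces decision trees, but does not bound their size (Boutilier, Dearden, & Goldszmidt 2000). In general, under a standard complexity assumption, good policies need not even have small circuits (Allender *et al.* 2002). If every action is a local modification of a *default action*, the greedy policy is a decision list (Koller & Parr 2000), although the list may still test every variable.

Patrascu *et al.* (2002) dispensed with the default action by leaving the policy implicit. They calculated Bellman error by branch and bound, pruning with a Lagrangian. They also showed that minimizing Bellman error is hard, and left open how to do it. Petrik and Zilberstein (2011) later gave an exact bilinear formulation, which remains NP-hard.

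Our starting point is that a pruned search tree of Patrascu *et al.* is itself a policy. Its branches read state variables, and its Lagrange multipliers give action probabilities. We therefore ask how deep such a tree must be. Table 1 gives the answers. Here $n$ counts variables, $\ell$ counts actions, $t-1$ is the induced width, and $d$ bounds the number of variables in any local function. A policy with *overhead* $\kappa$ loses at most $2\kappa/(1-\gamma)$ times the Bellman error, where $\gamma$ is the discount factor.

| Structure | Depth | Overhead | Limitation |
|---|---|---|---|
| Bounded width | $O(\ell^4t^4/\varepsilon^2)$ | $1+\varepsilon$ | depth $\Omega(\ell t+1/\varepsilon)$ is needed |
| Any width | $O(\ell^3d^4)$ | $3(19\ell d)^{2d}$ | overhead $(0.9\ell)^d$ remains at depth $n/10$ (even $d$) |
| Bounded width, default action, any $\ell$ | $O(t\varepsilon^{-1}\log n)$ | $2+\varepsilon$ | overhead $2-\varepsilon$ needs depth $\Omega(\varepsilon^2n)$ |

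Table 1: How much of the state a policy must read

The closest precedents concern zero error. For $d=1$ that case follows from Tarsi's lemma on minimally unsatisfiable formulas (Aharoni & Linial 1986). For bounded width, a bound exponential in $t$ follows from its extension to sets of DNF formulas (Ben-Sasson & Nordström 2011). For two actions that are never tied, it is the recent theorem that decision tree depth is polynomial in rational degree (Kothari *et al.* 2026). We allow error, ties and any number of actions. The difficulty is that the error may be positive yet arbitrarily small compared with the individual terms. Classical duality gap estimates (Aubin & Ekeland 1976) scale with those terms and so do not apply directly.

## 2 Background

States are vectors $s\in\{0,1\}^n$, there are $\ell\ge2$ actions, and $0\le\gamma<1$. Let

$$(B^av)(s)=R(s,a)+\gamma\textstyle\sum_{s'}P(s'|s,a)v(s'),\qquad B^*v=\max_aB^av.$$

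For a randomized policy $\pi$, the operator $B^\pi$ averages $B^a$ with weights $\pi(a|s)$. The value functions $V^*$ and $V^\pi$ are the fixed points of $B^*$ and $B^\pi$.

### 2.1 Factored models and cost networks

Rewards are sums of local functions $R_{a,r}$. Transitions factor as $P(s'|s,a)=\prod_iP(s_i'|s,a)$, where each factor depends on few variables. Given local basis functions $b_1,\dots,b_k$, write

$$v=\textstyle\sum_jw_jb_j,\qquad q_a=B^av=\sum_rR_{a,r}+\sum_jw_jh_{a,j}.$$

The discounted back-projection $h_{a,j}$ depends only on the parents, under $a$, of the variables in $b_j$. Let $d\ge1$ bound the domain sizes of all $b_j$, $R_{a,r}$ and $h_{a,j}$.

The *cost network* joins two variables if they share one of these domains. We fix a tree decomposition of it with bags of size at most $t$. Let $G$ be the graph joining two variables when they share a bag. In a subcube of the state space, a *component* means a connected component of the subgraph of $G$ induced by the free variables. On that subcube, any sum of functions of bags is additive across components.

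### 2.2 Bellman error and tree policies

The Bellman error is $\beta(v)=\|v-B^*v\|_\infty$. Take any $\delta\ge\beta(v)$, put $D=2\delta$, and define the *slack* of action $a$ by $g_a=v-q_a+\delta$. Then

$$g_a(s)\ge0\ \text{ for all }a,\qquad\min_ag_a(s)\le D\qquad\text{for every }s.\tag{1}$$

A *tree policy* is a decision tree over the state variables with a distribution $\nu$ over actions at each leaf. It is *deterministic* if every $\nu$ is a point mass. It has *overhead* $\kappa\ge1$ if $\sum_a\nu_ag_a(s)\le\kappa D$ at every leaf and every state $s$ reaching it. In that case

$$\|v-B^\pi v\|_\infty\le(2\kappa-1)\delta,\qquad V^*-V^\pi\le\frac{2\kappa\delta}{1-\gamma}.\tag{2}$$

The first inequality is immediate. The second follows by iterating $B^*v\le v+\delta$ and $B^\pi v\ge v-(2\kappa-1)\delta$. The greedy policy has overhead 1, and for that policy the loss bound can be sharpened by a factor $\gamma$ (Williams & Baird 1993).

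In proving upper bounds from (1) we may assume $D>0$. If (1) holds with $D=0$, it holds for all $D>0$. There are finitely many trees of a given depth and the leaf distributions range over a compact set, so we can pass to the limit.

### 2.3 Lagrangian bounds

On a subcube $Q$, the best bound available to the search of Patrascu *et al.* for action $a$ is

$$U_a(Q)=\inf_{\mu\ge0}\max_{s\in Q}\Big[v-q_a+\textstyle\sum_{b\ne a}\mu_b(q_a-q_b)\Big](s).$$

**Proposition 1** $\ \max_aU_a(Q)=\min_\nu\max_{s\in Q}\big[v-\sum_b\nu_bq_b\big](s)$.

*Proof.* Setting $\mu_b=\nu_b$ shows that each $U_a(Q)$ is at most the right side. By the minimax theorem, the right side equals $\min_bE_p(v-q_b)$ for some distribution $p$ on $Q$. Let $a$ attain this minimum. Then $E_p(q_a-q_b)\ge0$ for all $b$, so $U_a(Q)\ge E_p(v-q_a)$. ∎

Thus a tree can be labeled as a policy of overhead $\kappa$ exactly when all $\ell$ Lagrangian bounds at all its leaves are at most $(2\kappa-1)\delta$.

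## 3 Reading few variables

Our main result is that, at bounded width, constant depth costs almost nothing.

**Theorem 1** For every $v$ and $0<\varepsilon\le1$, there is a tree policy with overhead $1+\varepsilon$ and depth at most $13\,\ell^4t^4/\varepsilon^2$.

We use two standard facts, the second due to Robertson and Seymour (1986). A *term* is a nonnegative weight times the indicator of an assignment to some variables of one bag.

**Lemma 1** Each $g_a$ is a sum of terms.

*Proof.* Write $g_a$ as a sum of one function per bag, and root the decomposition. Let $f$ be the function at a leaf, and let $f'$ be its minimum over the variables absent from the parent bag. Set aside $f-f'\ge0$, add $f'$ to the parent, and delete the leaf. The remaining sum is a partial minimum of $g_a$, so it is nonnegative. Continuing to the root expresses $g_a$ as a sum of nonnegative tables. Each table entry is a term. ∎

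**Lemma 2** Any family of nonempty connected vertex sets of $G$ either has $N$ pairwise disjoint members, or is hit by a set of fewer than $Nt$ vertices.

*Proof.* Choose a deepest node of the decomposition such that the union $Z$ of the bags in its subtree contains a member $W$. Let $Y$ be the bag at that node. A member that meets $Z$ but avoids $Y$ would, being connected, lie within the subtree of one child. This is impossible by the choice of node, so every member avoiding $Y$ is disjoint from $W$. Record $W$ and $Y$, discard the members meeting $Y$, and repeat. Either $N$ disjoint members are recorded, or fewer than $N$ bags hit the family. ∎

*Proof of Theorem 1.* The plan is to read variables until every slack is of one of two kinds. Either it is a sum of small independent pieces, or it can be raised in many disjoint ways. Put

$$\theta=\frac{\varepsilon D}{2\ell t},\qquad m=\Big\lceil\frac{3\ell t}{\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac{3t\ell^2m}{\varepsilon}\Big\rceil.$$

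As variables are read, falsified terms are discarded and satisfied terms with no free variable become constants. Every other term is either *active* or *retired*. Initially all are active.

A *witness* for $a$ is a connected set $W$ of free variables, together with an assignment to $W$, that satisfies active terms of $g_a$ of total weight greater than $\theta$. Only terms whose free variables all lie in $W$ are counted. Each action has a counter, initially $t$, and is *finished* when its counter is zero.

**Branching rule:** While some unfinished action $a$ lacks $N$ witnesses on pairwise disjoint sets:

1. By Lemma 2, choose a set $H$ of fewer than $Nt$ free variables meeting every witness for $a$.
2. Retire each active term of $g_a$ that has no variable in $H$.
3. Read $H$, and decrease the counter of $a$ by one.

There are at most $\ell t$ rounds. Since $m\le4\ell t/\varepsilon$, the depth is at most $\ell t^2N\le13\ell^4t^4/\varepsilon^2$.

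*Structure at a leaf.* A term of $g_a$ that stays active through a round for $a$ loses a free variable. Hence a finished action has no active terms.

Consider the terms retired in one round. The free variables of each form a clique of $G$ disjoint from $H$, so they lie in one component $C$ of the subcube obtained after the round. The set $C$ is connected and misses $H$, so it supported no witness. Therefore the terms retired in this round that lie in $C$ sum to at most $\theta$ under every assignment. Later rounds only fix variables and split components, which preserves this bound. On the subcube $Q$ of a leaf, each finished action thus satisfies

$$g_a(s)=c_a+\textstyle\sum_Cg_{a,C}(s_C),\qquad0\le g_{a,C}\le t\theta.\tag{3}$$

Each unfinished action has $N$ disjoint witnesses.

Suppose no $\nu$ achieves overhead $1+\varepsilon$ on $Q$. By the minimax theorem, some distribution $p$ on $Q$ has $E_pg_a>(1+\varepsilon)D$ for all $a$. We will construct a state that violates (1).

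*Rounding the finished actions.* Consider all tuples $(p_C)$ of distributions, one per component, that give every finished action the same expectation in (3) as $p$ does. They form a nonempty polytope. It is defined by nonnegativity, one equation per component, and at most $\ell$ further equations. At a vertex, therefore, at most $\ell$ of the $p_C$ are not point masses. Assign those components arbitrarily and the others according to their point masses. This gives $x\in Q$ with

$$g_a(x)>(1+\varepsilon)D-\ell t\theta=(1+\varepsilon/2)D\qquad\text{for every finished }a.$$

*Raising the unfinished actions.* Each unfinished action independently chooses $m$ of its $N$ disjoint witnesses uniformly at random. Overwrite $x$ with all the chosen assignments, in any order, to obtain $y\in Q$.

For a finished action, designate all its terms that $x$ satisfies. For an unfinished action, designate the terms counted by its chosen witnesses. Disjoint witnesses count different terms, so their total weight exceeds $m\theta\ge3D/2$. In both cases the designated weight exceeds $(1+\varepsilon/2)D$.

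A designated term of $a$ holds at $y$ unless another action chose a witness containing one of its free variables. Conditional on the choices of $a$, this has probability at most $t\ell m/N$. Let $\lambda_a$ be the fraction of the designated weight of $a$ that fails at $y$. Then

$$E\textstyle\sum_a\lambda_a\le t\ell^2m/N\le\varepsilon/3.$$

Some outcome therefore has $\lambda_a\le\varepsilon/3$ for all $a$. For this outcome,

$$g_a(y)>(1+\varepsilon/2)(1-\varepsilon/3)D\ge D\qquad\text{for every }a,$$

contradicting (1). ∎

Take $\delta=\beta(v)$ and apply Proposition 1. With this branching rule, the Lagrangian search bounds $v-B^*v$ by $(1+2\varepsilon)\beta(v)$ after a number of nodes that depends only on $\ell$, $t$ and $\varepsilon$.

## 4 Relaxing the assumptions

Theorem 1 needs both small width and few actions. We now remove each restriction in turn, and then show that both removals have a price.

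### 4.1 Allowing arbitrary width

Without bounded width, Lemma 1 no longer yields small terms. We use only the fact that each $g_a$ is a polynomial of degree at most $d$.

**Theorem 2** For every $v$ there is a deterministic tree policy with overhead $3(19\ell d)^{2d}$ and depth at most $48\,\ell^3d^4$. In particular, if $V^*$ lies in the span of the basis, some optimal policy is a decision tree of this depth.

Scale so that $D=1$. The proof of the next lemma borrows from Kothari *et al.* (2026) the idea of bounding fractional block sensitivity at the maximum of a polynomial. The Chebyshev substitution is due to Anshu, Ben-David, and Kundu (2021).

**Lemma 3** If polynomials $g_a$ of degree at most $d$ satisfy (1) with $D=1$, then some $g_a$ is at most $K=3(180\ell^2d^2)^d$ throughout a subcube that fixes at most $32\ell^2d^3$ variables.

*Proof.* Let $\Phi=\prod_b(1+g_b)$. After complementing variables, assume that $\Phi$ is maximized at $0$. Choose $a$ with $g_a(0)\le1$, and let $\psi$ be the multilinear polynomial that equals $\prod_{b\ne a}(1+g_b)/\Phi(0)$ on the cube. Its degree is at most $\ell d$, and on the cube

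$$\psi(0)\ge\tfrac12,\qquad0\le\psi\le1/(1+g_a).$$

Identify states with sets of variables, and call $X$ *bad* if $g_a(X)>3$. A bad set has $\psi(X)<1/4$.

We claim that every fractional packing of bad sets has total weight $\omega\le\Lambda=16\ell^2d^2$. It suffices to treat rational packings, and we may take the common denominator to be a square $r^2$. This gives a list $X_1,\dots,X_M$ of $M=\omega r^2$ bad sets, with each variable in at most $r^2$ of them. With $T_{2r}$ the Chebyshev polynomial of degree $2r$, put

$$\varphi(u)=\tfrac12-\tfrac12T_{2r}\big(1-u(1-\cos\tfrac{\pi}{2r})\big).$$

Then $\varphi(0)=0$ and $\varphi(1)=1$. Also $\varphi$ maps $[0,r^2]$ into $[0,1]$, because $r^2(1-\cos\frac\pi{2r})\le\pi^2/8<2$.

For $z\in\{0,1\}^M$, let $F(z)$ be the value of $\psi$ at the point whose $i$th coordinate is $\varphi(\sum_{j:\,i\in X_j}z_j)$. The polynomial $F$ has degree at most $2r\ell d$. It takes values in $[0,1]$, since $\psi$ is multilinear. Moreover $F(0)\ge1/2$ and $F(e_j)=\psi(X_j)<1/4$.

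The expectation of $F$ under independent Bernoulli($p$) inputs is a polynomial in $p$ that maps $[0,1]$ into $[0,1]$. Its derivative at $0$ is $\sum_j(F(e_j)-F(0))\le-M/4$. Markov's inequality bounds the absolute derivative of such a polynomial by the square of its degree. Hence $M/4\le4r^2\ell^2d^2$, which proves the claim.

By linear programming duality there are weights $y_i\ge0$ with $\sum_iy_i\le\Lambda$ such that every bad set has weight at least 1. Let $J=\{i:y_i\ge1/(2d)\}$, so that $|J|\le32\ell^2d^3$. Our subcube fixes $J$ to zero.

Let $X$ be disjoint from $J$. Split it into groups, closing a group as soon as its weight reaches $1/(2d)$. Every group has weight below $1/d$. Padding with empty groups, we may take exactly $L=2d\Lambda+1$ groups. No union of at most $d$ groups is bad.

Regard $g_a$, on unions of groups, as a multilinear polynomial of degree at most $d$ in the $L$ group indicators. Each coefficient is an alternating sum of at most $2^d$ values in $[0,3]$. Therefore

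$$g_a(X)\le3\cdot2^d\textstyle\sum_{j\le d}\binom Lj\le3(2eL/d)^d\le K.\qquad∎$$

*Proof of Theorem 2.* Condition (1) and the degree bound survive restriction. In each round, apply Lemma 3 to the current subcube, note the action it names, and read the variables it fixes. Stop when some action $a$ has been named $d+1$ times, and play $a$. This takes at most $\ell d+1\le3\ell d/2$ rounds, which gives the depth bound.

Let $J_1,\dots,J_{d+1}$ be the disjoint sets read in the rounds naming $a$, in order. Let $z_1,\dots,z_{d+1}$ be the assignments to them supplied by the lemma. Fix a state $s$ at the leaf. For $u\in\{0,1\}^{d+1}$, obtain $s^u$ from $s$ by writing $z_i$ on $J_i$ whenever $u_i=1$.

Suppose $u\ne0$, and let $i$ be its first nonzero coordinate. Then $s^u$ agrees with everything read before $J_i$ and equals $z_i$ on $J_i$, so $g_a(s^u)\le K$. The function $u\mapsto g_a(s^u)$ has degree at most $d$ in $d+1$ variables, so its alternating sum vanishes. Since it is nonnegative,

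$$g_a(s)\le\textstyle\sum_{|u|\text{ odd}}g_a(s^u)\le2^dK\le3(19\ell d)^{2d}.$$

For the last assertion of the theorem, take $v=V^*$ and $\delta=0$ in (2). ∎

### 4.2 Allowing many actions

Fix an action $a_0$. Following Koller and Parr (2000), let $I_a$ index the basis functions whose domain contains a variable with different transition probabilities under $a$ and $a_0$. We call $a_0$ a *default action* if, for each $a$, a single bag contains the domain of $R(\cdot,a)-R(\cdot,a_0)$ and the domains of $h_{a,j}$ and $h_{a_0,j}$ for all $j\in I_a$. The *bonus* $u_a=q_a-q_{a_0}$ is then a function of that bag. The cycle and three-legs networks of Patrascu *et al.*, with singleton bases, have this form with $t\le3$ and $\ell=n+1$.

**Theorem 3** Suppose there is a default action. For every $v$ and every integer $m\ge1$, there is a deterministic tree policy with overhead $2+1/m$ and depth at most $(m+1)\,t\,(\lfloor\log_2n\rfloor+1)$.

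*Proof.* Write $g_0=g_{a_0}$, $M=\max_au_a$ and $r=g_0-M$. By (1), $0\le r\le D$. On a subcube $Q$, let $\tau=\min_QM$.

The free variables of a bonus lie in a single component, to which we say the action *belongs*. A bonus with no free variables is at most $\tau$. Call a component *hot* if some action belonging to it has $u_a>\tau+(1+1/m)D$ somewhere on $Q$.

We claim that at most $m$ components are hot. Suppose $C_1,\dots,C_{m+1}$ are hot, and let $s^0\in Q$ satisfy $M(s^0)=\tau$. Change $s^0$ on $C_j$ alone to obtain $s^j$ with $M(s^j)>\tau+(1+1/m)D$. Let $s^+$ combine all these changes. With $j$ ranging over $1,\dots,m+1$, additivity gives $g_0(s^+)+mg_0(s^0)=\sum_jg_0(s^j)$. Each bonus sees at most one of the changes, so $M(s^+)\le\max_jM(s^j)$. Hence

$$r(s^+)+m\,r(s^0)-\textstyle\sum_jr(s^j)=\sum_jM(s^j)-M(s^+)-m\tau>(m+1)D.$$

This contradicts $0\le r\le D$ and proves the claim.

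Every component has a *balanced separator*: a subset of one bag whose removal leaves pieces of at most half its size. Let $L=\lfloor\log_2n\rfloor+1$.

In the first phase, repeatedly read a balanced separator of every hot component. Since $\tau$ can only increase, each new hot component lies inside an old one. After at most $L$ rounds and $mtL$ reads, none remains. Freeze the value of $\tau$. On the current subcube we now have $\tau\le M\le\tau+(1+1/m)D$.

The second phase finds an action with bonus at least $\tau$. Maintain a set of candidates such that, at every state of the current subcube, some candidate has bonus at least $\tau$. Initially all actions are candidates.

If a candidate with no free variables has such a bonus, play it. Otherwise the candidates belonging to some single component already have the required property. For if not, we could choose in each component an assignment defeating its candidates, and combine these into a state defeating them all. Keep only the candidates of that component, read a balanced separator of it, and repeat. This phase ends within $tL$ reads.

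The action played has $g_a=r+M-u_a\le(2+1/m)D$. ∎

### 4.3 Lower bounds

Every local family satisfying (1) arises from an MDP: take $v=0$, identity transitions, and $R(s,a)=D/2-g_a(s)$. In this MDP a policy that uses $\nu$ at $s$ loses exactly $(\sum_a\nu_ag_a(s)-\min_ag_a(s))/(1-\gamma)$. The following examples therefore concern actual loss as well as its certificate.

**Theorem 4** There are instances with each of the following properties, even when leaves may randomize.

(a) Any finite overhead requires depth $(\ell-1)t$, with $d=t$.

(b) With $\ell=2$, $t=1$ and odd $n\ge3$, overhead below $1+1/(n-1)$ requires depth $n$.

(c) For even $d$, depth at most $n/10$ forces overhead at least $(0.9\ell)^d$.

(d) With a default action and $t=2$, depth $T$ forces overhead at least $2-(T+1)L/n-1/L$ for every integer $L\ge1$.

(e) With a default action and $t=2$, any finite overhead requires depth $\log_2(n+1)$.

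*Proof.* Write $|s|$ for the number of ones in $s$.

(a) Let $p_1,\dots,p_{\ell-1}\in\{0,1\}$ be the parities of disjoint blocks of $t$ variables. Put $g_a=1-p_a$ for $a<\ell$, $g_\ell=\sum_jp_j$, and $D=0$. The leaf containing the zero state must play $\ell$. Since $g_\ell$ must vanish on that leaf, every variable of every block has been read.

(b) We adapt the example of Jeroslow (1974). Put $g_1=|s|$, $g_2=n-|s|$ and $D=(n-1)/2$. Answer the reads alternately with 0 and 1. If fewer than $n$ variables are read, the leaf contains states of weights $D$ and $D+1$. Each slack averages $D+1/2$ over these two states.

(c) Put $g_a=(2\ell|s|/n-2a+1)^d$ for $a=1,\dots,\ell$, and $D=1$. The values of $2\ell|s|/n$ at the lightest and heaviest states of a leaf differ by at least $1.8\ell$. By convexity, each slack averages at least $(0.9\ell)^d$ over these two states.

(d) With the convention $s_0=0$, put $g_0=1+|s|/n$ and $g_i=g_0-s_i(1-s_{i-1})$ for $1\le i\le n$. Then (1) holds with $D=1$. Answer every read with 0. The free variables form at most $T+1$ intervals. For $0\le j<L$, let $s^j$ be zero on the first $j$ variables of each interval and one on the other free variables. Then $|s^j|\ge n-(T+1)L$, and each action earns its bonus at no more than one $s^j$. Averaging each slack over $j$ gives the bound.

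(e) With $s_0=0$ and $s_{n+1}=1$, put $g_0=1$, $g_i=1-s_i(1-s_{i-1})$ for $1\le i\le n+1$, and $D=0$. Each of the $n+1$ nondecreasing states has a unique action of zero slack, and these actions are distinct. So there are at least $n+1$ leaves. ∎

Taking $L=\lceil2/\varepsilon\rceil$ in (d) gives the last entry of Table 1. With a default action, the depth required thus drops from linear to logarithmic as the permitted overhead passes 2.

## 5 Approximating the minimum Bellman error

We return to the optimization problem left open by Patrascu *et al.* Let $\beta^*=\min_w\beta(v_w)$, where $v_w=\sum_jw_jb_j$. The objective is not convex, but fixing a policy yields a linear program.

**LP($\pi$):** Minimize $z$ over $(w,z)$ subject to $v_w-B^\pi v_w\le z$, and $B^av_w-v_w\le z$ for all $a$, at every state.

Every feasible pair has $\beta(v_w)\le z$, and $\beta^*$ is the least value of LP($\pi$) over deterministic policies. There are doubly exponentially many of these. We show that a polynomial list of policies suffices.

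**Theorem 5** Fix $0<\varepsilon\le1$ and $t$. In each of the following settings, a polynomial-time algorithm takes a rational factored MDP and basis, and returns $(w,z)$ with $\beta(v_w)\le z\le(1+\varepsilon)\beta^*$.

(i) The number of actions is fixed. The discount factor is part of the input.

(ii) The number of actions is arbitrary, there is a default action, $|I_a|\le c$ for a fixed $c\ge1$, the basis contains the constant function, and $\gamma$ is fixed.

*Proof.* Let $\hat v$ attain $\beta^*$. In both settings we solve LP($\pi$) for a list of policies and return the best solution. It suffices that $\hat v$, with $z=(1+\varepsilon)\beta^*$, is feasible for one of them.

(i) Apply Theorem 1 to $\hat v$ with $\delta=\beta^*$ and tolerance $\eta=\varepsilon/6$. This gives a tree policy whose depth is bounded by a constant $T$. Let $L=\lceil\ell(1+1/\eta)\rceil$, and replace each leaf distribution by

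$$\nu'_a=\frac{\lfloor L\nu_a\rfloor}{\sum_b\lfloor L\nu_b\rfloor}\le\frac{L\nu_a}{L-\ell}\le(1+\eta)\nu_a.$$

Slacks are nonnegative, so the overhead becomes at most $(1+\eta)^2\le1+\varepsilon/2$. Feasibility follows from (2).

There are at most $(n+(L+1)^\ell)^{2^{T+1}}$ trees of depth at most $T$ with such leaves, and we list them all. A violated constraint of LP($\pi$) can be found by solving one cost network per action and one per leaf. The ellipsoid method therefore solves each program in polynomial time.

(ii) Here we list decision lists. Let $E$ denote the uniform average over states. Let $v_0$ solve the approximate linear program, which minimizes $Ev_w$ subject to $v_w\ge B^*v_w$. We use the standard argument of de Farias and Van Roy (2003). We have $v_0\ge V^*$ and $\|\hat v-V^*\|_\infty\le\beta^*/(1-\gamma)$, and $\hat v+\beta^*/(1-\gamma)$ is feasible. Hence $f=\hat v-v_0$ satisfies

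$$E|f|\le3\beta^*/(1-\gamma).$$

If $\beta^*=0$, then $f=0$ and the greedy policy of $v_0$, which we include in the list, suffices. Assume $\beta^*>0$.

Expand $f$ in the parity functions $\chi_S$, where $S$ ranges over the at most $k2^t$ subsets of basis domains. A polynomial of degree at most $t$ satisfies $(Ef^2)^{1/2}\le e^tE|f|$ (O'Donnell 2014, Theorem 9.22). Let $\rho$ be a power of two with

$$\frac{\varepsilon\beta^*}{8c2^t}\le\rho\le\frac{\varepsilon\beta^*}{4c2^t}.$$

Round each coefficient of $f$ toward zero to a multiple of $\rho$, obtaining $\tilde f$. By Parseval's identity, the coefficients of $\tilde f/\rho$ form an integer vector of Euclidean norm at most the constant

$$C=\frac{24c(2e)^t}{\varepsilon(1-\gamma)}.$$

There are at most $(2k2^t+1)^{C^2}$ such vectors. There are also only polynomially many possible $\rho$, because $\beta^*$ is the value of a linear program in $k+1$ variables whose constraints each have polynomial bit length. We list the greedy policies of all the resulting functions $v_0+\tilde f$.

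The back-projections of $\chi_S$ under $a$ and $a_0$ agree unless $S$ lies in the domain of some $b_j$ with $j\in I_a$. This leaves at most $c2^t$ sets, and for each the back-projections differ by at most 2. For the correct $\tilde f$, every bonus of $v_0+\tilde f$ is therefore within $2c2^t\rho\le\varepsilon\beta^*/2$ of the corresponding bonus of $\hat v$. Its greedy policy $\pi$ then satisfies $B^\pi\hat v\ge B^*\hat v-\varepsilon\beta^*$, which gives feasibility.

Finally, the bonuses of each listed function depend on single bags. Sorting their table entries expresses its greedy policy as a decision list (Koller & Parr 2000). The states on which a given entry fires are described by constraints within bags. So LP($\pi$) can again be separated by polynomially many cost networks on the same decomposition. ∎

### 5.1 Observations

Both restrictions in (i) are needed for the estimate $z$, unless P = NP. To see this, take $\gamma=0$ and the zero basis function. If the width is unrestricted, the reduction of Patrascu *et al.* makes $\beta^*$ the optimum of MAX-3SAT, which has no approximation scheme (Arora *et al.* 1998). If the number of actions is unrestricted, give each clause of a formula an action whose reward is minus its number of true literals. Then $t=1$, and $\beta^*=0$ exactly when the formula is unsatisfiable.

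Theorems 1–3 can also be read as a limitation of local bases. In a problem with few actions, suppose every shallow tree policy performs badly. Then by (2) and Theorem 2, every value function with small local domains has Bellman error at least a constant multiple of $1-\gamma$ times that loss. No procedure for selecting such basis functions can avoid this.

The approximation schemes have very large exponents, and we make no claim that they are practical. Theorem 2 is an existence result, since its proof maximizes a polynomial over the cube. The optimal depth in Theorem 1 remains open between $\Omega(\ell t+1/\varepsilon)$ and $O(\ell^4t^4/\varepsilon^2)$.

## References

Aharoni, R., and Linial, N. 1986. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A* 43:196–204.

Allender, E.; Arora, S.; Kearns, M.; Moore, C.; and Russell, A. 2002. A note on the representational incompatibility of function approximation and factored dynamics. In *Proceedings NIPS*.

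Anshu, A.; Ben-David, S.; and Kundu, S. 2021. On query-to-communication lifting for adversary bounds. In *Proceedings CCC*. arXiv:2012.03415.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *JACM* 45:501–555.

Aubin, J.-P., and Ekeland, I. 1976. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1:225–245.

Ben-Sasson, E., and Nordström, J. 2011. Understanding space in proof complexity: Separations and trade-offs via substitutions. In *Proceedings ICS*.

Boutilier, C.; Dearden, R.; and Goldszmidt, M. 2000. Stochastic dynamic programming with factored representations. *Artificial Intelligence* 121:49–107.

de Farias, D., and Van Roy, B. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* 51:850–865.

Guestrin, C.; Koller, D.; and Parr, R. 2001. Max-norm projections for factored MDPs. In *Proceedings IJCAI*.

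Jeroslow, R. 1974. Trivial integer programs unsolvable by branch-and-bound. *Math. Programming* 6:105–109.

Koller, D., and Parr, R. 2000. Policy iteration for factored MDPs. In *Proceedings UAI*.

Kothari, R.; Kovacs-Deak, M.; Wang, D.; and Yang, R. Z. 2026. Rational degree is polynomially related to degree. arXiv:2601.08727.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Patrascu, R.; Poupart, P.; Schuurmans, D.; Boutilier, C.; and Guestrin, C. 2002. Greedy linear value-approximation for factored Markov decision processes. In *Proceedings AAAI*.

Petrik, M., and Zilberstein, S. 2011. Robust approximate bilinear programming for value function approximation. *JMLR* 12:3027–3063.

Robertson, N., and Seymour, P. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory B* 41:92–114.

Williams, R., and Baird, L. 1993. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.
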